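# The Classical Step-Size Limit of Asynchronous Primal-Dual Optimization Is Sharp for Uniform Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Distributed Asynchronous Primal Dual algorithm (DAPD) of Bianchi, Hachem and Iutzeler minimizes a sum of private convex costs over a network. Without smooth terms, its analysis requires two parameters to satisfy τ < ρ, whereas the synchronous iteration is known to converge for τ < 4ρ/3. We prove that the classical limit is sharp for guarantees whose constant is independent of the network and the activation law. For every ρ < τ < 2ρ, we construct instances with Lipschitz convex costs and one random agent active at a time on which, with probability arbitrarily close to one, the initial error is amplified by an arbitrary factor. The error is measured in the usual probability-weighted norm. The ergodic O(1/k) bound fails by an arbitrary factor as well. We also show that, without smooth terms, each fixed activation law permits some τ > ρ. Our examples have a finite horizon and do not establish divergence.**

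***Index Terms*—Distributed optimization, Primal-Dual algorithm, Coordinate Descent, Step sizes, Lower bounds.**

## I. Introduction

Let $N$ agents on a connected graph cooperate to solve

$$\inf_{x\in\mathcal X}\ \sum_{n=1}^N f_n(x)+g_n(x), \tag{1}$$

where $\mathcal X$ is Euclidean, the costs are convex and private, and $\nabla f_n$ is $L$-Lipschitz. Bianchi, Hachem and Iutzeler [1], [2] obtain DAPD by applying random coordinate updates [3] to the method of Condat and Vũ [4], [5]. They prove almost sure convergence for every i.i.d. activation law that reaches all agents, provided that

$$\tau^{-1}-\rho^{-1}>L/2. \tag{2}$$

We ask whether the coefficient of $\rho^{-1}$ can be lowered. We take $f_n=0$ throughout, so that (2) reads $r:=\tau/\rho<1$.

If all agents are always active, the answer is yes. The iteration is then a Chambolle–Pock method, which converges for $r<4/3$, and this bound is tight [6]–[8]. The same constant appears for linearized augmented Lagrangians [9] and in decentralized optimization [10]. Its interaction with a smooth term is studied in [11].

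For randomized updates, Fercoq and Bianchi [12] enlarge the steps through coordinatewise Lipschitz constants, and show that stochastic Fejér monotonicity is then lost. Conditions for general samplings appear in [13]. We know of no earlier result for or against the $4/3$ enlargement for DAPD.

For $r<1$, the error of DAPD stays within a constant multiple of its initial value in probability, and the ergodic gap is $O(1/k)$. The constants depend on $r$ alone. We prove two results about larger steps.

- For each activation law, convergence and both bounds extend to an explicit range beyond $r=1$, with constants that depend on the law. Uniform selection of one agent permits $r\le1.158$ on every graph (Theorem 1).
- For every $r\in(1,2)$, neither bound holds with a constant independent of the instance, even with a single active agent per iteration (Theorem 2).

The second result is the main one. Its mechanism is nonlinear. An agent that receives a message in a new direction at each activation can emit an almost constant message whose squared norm is nearly $2-1/r$ times larger. Its output can feed a much slower agent, and the gains multiply. We use the classical analogy between convex programs and electrical circuits [14], [15] as a guide: these agents act as rectifiers, fed by a bank of oscillators.

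Section II states the algorithm and the two guarantees, and Section III proves the positive result. Sections IV and V build the components of the lower bound, which is established in Section VI.

## II. The Algorithm and Its Guarantees

The graph is finite, simple and connected, $N\ge2$, and $d_n$ is the degree of agent $n$. Each $g_n$ is proper, closed and convex. The active sets $(\mathcal V^k)$ are i.i.d., with $p_n=\mathbb P[n\in\mathcal V^1]>0$.

We write DAPD in terms of the *messages* $w_{nm}=x_n+\rho\lambda_{\{n,m\}}(n)$. Its state is $\zeta=(x,w)$.

**DAPD.** Each active agent $n$ replaces its variables by

$$\hat x_n=\operatorname{prox}_{\tau g_n/d_n}\Big((1-r)x_n+\frac r{d_n}\sum_{m\sim n}w_{mn}\Big),\qquad \hat w_{nm}=\hat x_n+\frac{w_{nm}-w_{mn}}2. \tag{3}$$

This is the algorithm of [2]. In [1], the multiplier in the primal update is misprinted with the opposite sign.

Under Assumptions 1–3 of [1], the map $\zeta\mapsto\hat\zeta$ has a fixed point $\zeta^\star$. Its estimates all equal a minimizer $x^\star$, and $s_n=-\sum_{m\sim n}\lambda^\star_{\{n,m\}}(n)$ belongs to $\partial g_n(x^\star)$. Put

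$$\tilde g_n(x)=g_n(x)-g_n(x^\star)-\langle s_n,x-x^\star\rangle\ge0,\qquad \operatorname{Gap}(x)=\sum_n\tilde g_n(x_n).$$

As in [3], we weight each agent by $1/p_n$:

$$\|x\|_p^2=\sum_n\frac{d_n\|x_n\|^2}{p_n},\qquad \|w\|_p^2=\sum_n\sum_{m\sim n}\frac{\|w_{nm}\|^2}{p_n},\qquad \|\zeta\|_p^2=\|x\|_p^2+\|w\|_p^2 .$$

The initial error is $\mathcal D=\|\zeta^0-\zeta^\star\|_p^2+\tau\sum_n\tilde g_n(x_n^0)/p_n$. With $\bar x^k=\frac1k\sum_{j<k}x^j$, the two guarantees are

$$\mathbb P\Big[\sup_k\|\zeta^k-\zeta^\star\|_p^2>t\mathcal D\Big]\le\frac Ct\quad(t>0),\qquad\qquad \mathbb E\operatorname{Gap}(\bar x^k)\le\frac{C\mathcal D}{\tau k}\quad(k\ge1). \tag{4}$$

The range of interest is $1<r\le4/3$. Indeed, take two synchronous agents with zero costs and opposite states. Each iteration multiplies $(x_1,w_{12})$ by $\left(\begin{smallmatrix}1-r&-r\\1-r&1-r\end{smallmatrix}\right)$, which has an eigenvalue below $-1$ when $r>4/3$. This is the example of [6]–[8].

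## III. Larger Steps for a Given Activation Law

Let $q_{nm}=\mathbb P[m\in\mathcal V^1,\ n\notin\mathcal V^1]$. Maximizing over ordered pairs of neighbors, define

$$\Lambda=\max_{n\sim m}\frac{q_{nm}+\sqrt{q_{nm}^2+p_np_m}}{p_n},\qquad \kappa=\frac{3+\Lambda}2 .$$

Since $q_{nm}\ge p_m-p_n$, we have $\Lambda\ge\max_{n\sim m}p_m/p_n\ge1$.

**Theorem 1.** *Let $f_n=0$, assume that a fixed point exists, and let $0<r<\kappa^2/(\kappa^2-1)$. Then DAPD converges almost surely to a fixed point, and (4) holds with $C$ depending only on $r$ and $\Lambda$. If $r<1$, then $C$ depends only on $r$.*

Synchronous activation has $\Lambda=1$, which gives the known bound $4/3$. Uniform selection of one agent has $\Lambda=1+\sqrt2$, which gives $1.1580\ldots$. As in [9], the proof absorbs an indefinite term into successive differences.

*Proof:* After a translation and the replacement of $g_n$ by $\tilde g_n$, we may assume that $\zeta^\star=0$ and $g_n\ge0=g_n(0)$. Put $\Delta x=\hat x-x$ and $\Delta w=\hat w-w$. Sums without indices run over ordered pairs of neighbors, and "drift" means the conditional expectation of the next increment.

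From (3),

$$2\langle\hat w_{nm},\Delta w_{nm}\rangle=2\langle\hat x_n,\hat x_n-w_{mn}\rangle+\tfrac12\big(\|w_{mn}\|^2-\|w_{nm}\|^2\big).$$

The last terms cancel when summed. The optimality condition of the proximal step gives

$$\sum_{m\sim n}\langle r(w_{mn}-x_n)-\Delta x_n,\ \hat x_n\rangle\ge\tau g_n(\hat x_n).$$

Hence $S=r\|w\|_p^2-(r-1)\|x\|_p^2$ satisfies

$$\operatorname{drift}S\le-r\sum\|\Delta w_{nm}\|^2+(r-1)\sum\|\Delta x_n\|^2-2\tau\operatorname{Gap}(\hat x). \tag{5}$$

Let $b_{nm}$ be the last increment of $w_{nm}$, and let $e_{nm}$ be the change in $w_{mn}$ since $n$ last read it. Initialize them by $b_{nm}=0$ and $e_{nm}=w_{nm}+w_{mn}-2x_n$. By induction,

$$x_n=\tfrac12(w_{nm}+w_{mn})+\tfrac12(b_{nm}-e_{nm}),\qquad \Delta x_n=\Delta w_{nm}-\tfrac12(b_{nm}-e_{nm}). \tag{6}$$

The next value of $e_{nm}$ is $\mathbf 1_{n\notin\mathcal V}\,e_{nm}+\mathbf 1_{m\in\mathcal V}\,\Delta w_{mn}$. Put $\pi_{nm}=p_n-q_{nm}/\Lambda\in[p_n/2,p_n]$. Young's inequality and $p_n\Lambda^2\ge2q_{nm}\Lambda+p_m$ give

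$$\operatorname{drift}\|e_{nm}\|^2\le\pi_{nm}\big(\Lambda^2\|\Delta w_{mn}\|^2-\|e_{nm}\|^2\big).$$

Therefore $R=\sum\big(\frac{\|b_{nm}\|^2}{2p_n}+\frac{\|e_{nm}\|^2}{2\Lambda\pi_{nm}}\big)$ satisfies

$$\operatorname{drift}R\le(\kappa-1)\sum\|\Delta w_{nm}\|^2-\sum\Big(\frac{\|b_{nm}\|^2}2+\frac{\|e_{nm}\|^2}{2\Lambda}\Big). \tag{7}$$

By Cauchy–Schwarz, $\|y\pm\frac12(b-e)\|^2\le\kappa\big(\|y\|^2+\frac12\|b\|^2+\frac1{2\Lambda}\|e\|^2\big)$. Applying this to (6), and using (7) and $p_m\le\Lambda p_n$, we get

$$\sum\|\Delta x_n\|^2\le\kappa^2\sum\|\Delta w_{nm}\|^2-\kappa\operatorname{drift}R,\qquad \|x\|_p^2\le\kappa^2\|w\|_p^2+\kappa R.$$

Choose $\alpha\ge0$ with $r-1<\alpha<r/\kappa^2$, taking $\alpha=0$ if $r<1$. Let $W=S+\alpha\kappa R$ and $c_0=\min(r-\alpha\kappa^2,\ \alpha+1-r)>0$. Then

$$W\ge c_0\|\zeta\|_p^2,\qquad \operatorname{drift}W\le-c_0\sum\big(\|\Delta w_{nm}\|^2+\|\Delta x_n\|^2\big)-2\tau\operatorname{Gap}(\hat x).$$

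Also $W^0\le C\|\zeta^0\|_p^2$, with the stated dependence of $C$. The maximal inequality for nonnegative supermartingales gives the first bound in (4). If $\mathcal D<\infty$, the drift of $W+2\tau\sum_ng_n(x_n)/p_n$ is at most $-2\tau\operatorname{Gap}(x)$. Summation and convexity give the second bound.

Almost surely, the iterates are bounded and $\hat\zeta^k-\zeta^k\to0$, so their cluster points are fixed points. Summing (7) shows that $R^k\to0$ almost surely. Thus $S(\zeta^k-\zeta^\star)$ converges almost surely for each fixed point $\zeta^\star$, and by separability for all of them simultaneously. Two cluster points therefore satisfy $S(\zeta'-\zeta'')=0$. A difference of fixed points satisfies the first identity of (6) with $b=e=0$, so $S(\zeta'-\zeta'')\ge c_0\|\zeta'-\zeta''\|_p^2$. Hence $\zeta'=\zeta''$. ∎

## IV. Weighted Networks

From now on, $r\in(1,2)$ is fixed. A *weighted network* has edge weights $c_{nm}=c_{mn}>0$, masses $M_n\ge\sum_mc_{nm}$, and closed convex costs $h_n\ge0=h_n(0)$. Its agents have independent Poisson clocks of rates $\nu_n$. At a tick, agent $n$ performs

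$$x_n^+=\operatorname{prox}_{h_n}\Big(x_n+\frac r{M_n}\sum_{m\sim n}c_{nm}(w_{mn}-x_n)\Big),\qquad w_{nm}^+=x_n^++\frac{w_{nm}-w_{mn}}2 .$$

The *energy* of a state is

$$\mathcal E=\sum_n\nu_n^{-1}\Big(M_n\|x_n\|^2+\sum_mc_{nm}\|w_{nm}\|^2\Big).$$

Multiplying all weights and masses by a constant leaves the dynamics unchanged. Replacing every $h_n$ by $s^2h_n(\cdot/s)$ and multiplying the initial state by $s$ multiplies the trajectory by $s$.

Call an agent *plain* if $h_n=0$ and $M_n=\sum_mc_{nm}$.

**Lemma 1.** *Let the rates of some pairwise nonadjacent plain agents tend to infinity. On a bounded time interval, the states at the other ticks converge in probability to those of the system in which these agents reply instantly by*

$$w_{nm}=2V_n-w_{mn},\qquad V_n=M_n^{-1}\sum_{m\sim n}c_{nm}w_{mn}.$$

*Proof:* When its incoming messages are constant, a plain agent iterates $x_n^+=(1-r)x_n+rV_n$. Since $|1-r|<1$, we have $x_n\to V_n$ and $w_{nm}\to2V_n-w_{mn}$. Condition on the other ticks, which are finite in number, and argue by induction on them using continuity. ∎

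**Lemma 2.** *Fix a connected weighted network, an initial state of energy $\mathcal E>0$, and a time horizon. By adding zero-cost agents, one obtains a sequence of unweighted DAPD instances, with one active agent per iteration, such that:*

1. *they are driven by Poisson clocks of total rate $\bar\nu\to\infty$, and the original agents keep their clocks and initial estimates;*
2. *the estimates of the original agents converge in probability to those of the weighted network, uniformly up to the horizon;*
3. *for suitable integers $Z$, the original agents satisfy $d_n/(ZM_n)\to1$ and $\tau g_n=d_nh_n$, and $\|\zeta^0\|_p^2\le3Z\bar\nu\mathcal E$.*

*Proof:* By continuity, approximate the weights and masses by rationals. Multiply them by a common denominator $Z$. Replace each edge $\{n,m\}$ by $c_{nm}$ paths of length two, and attach $M_n-\sum_mc_{nm}$ leaves to $n$. Agent $n$ now has degree $M_n$.

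The new agents start at zero. Initially, $n$ sends $w_{nm}$ on each path toward $m$, and $x_n$ to each leaf. Let the rates of the new agents tend to infinity. By Lemma 1, the middle agent of a path forwards messages and a leaf echoes them. The message from $n$ to a leaf thus remains $x_n$, and (3) becomes the weighted update.

The labels of successive ticks are i.i.d. with $p_n=\nu_n/\bar\nu$. The bound on $\|\zeta^0\|_p^2$ follows from the definitions, the messages to the leaves costing at most a factor two. ∎

## V. Sources and Their Amplification

Choose $\theta\in(0,1/4)$ so small that, with $r'=r(1-\theta)$ and $\mu=24\sqrt\theta$,

$$\beta:=\frac{(1-2\theta)(2r'-1-2\mu)}{r'}>1 .$$

This is possible because $\beta\to2-1/r$ as $\theta\to0$. It implies $r'>1+2\mu$, $\mu<1/2$ and $\beta<2$. Put

$$A=\sqrt{\beta(1-\theta)/\theta},\qquad c=\frac{1-2\theta}A,\qquad\sigma=\frac\theta{1-2\theta}.$$

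We will use the consequences

$$A\ge1,\qquad 4r\theta A\le\frac\mu2,\qquad \frac{cA}2+\theta=\frac12,\qquad \frac{r\theta A}2=c\Big(r'-\mu-\frac12\Big). \tag{8}$$

### A. Sources

A *source* is a connected weighted network in which one agent, the *terminal*, has an additional edge of weight $1$ leading outside. On this edge it sends $u$ and receives $v$. A source comes with a subspace $F\subset\mathcal X$ and two sets $Q\subset K\subset F$, of one of two types.

- Type A: $\mathcal X=F=Q=K=\mathbb C$, viewed as $\mathbb R^2$.
- Type B: $F$ is a line, identified with $\mathbb R$, and $Q=[0,\infty)$, $K=[-\sigma,\infty)$.

Writing $\Pi$ for projections, define the nonexpansive *idle response* $\Phi=2\Pi_K-\mathrm{Id}$ and the set of *pulses*

$$U=\{e+e':\ e\in Q,\ \|e\|=1,\ e'\perp F,\ \|e'\|\le1\}.$$

Cut $[0,H)$ into $J$ equal *windows*, and assign to each window an initial state of the source. In these states, agents with nonzero cost must have $x_n=0$.

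A *reader* has an independent Poisson clock of rate $\nu$, with ticks $t_1<t_2<\cdots$ in $[0,H)$. At time $t_j$ it reads $u^j=u(t_j)$ and then sets $v=v^j$. Initially $v=v^0=0$. Its inputs are *admissible* for a window $I$ if $\|v^i\|\le4$ for all $i$, and $v^i=(v^{i-1}-u^i)/2$ whenever $t_i$ precedes $I$.

Given an outcome of all the clocks, the source is *$\delta$-accurate* if the following hold for every $j$.

**(a)** When the network is run on $\mathbb R$ with zero costs and zero initial state, $|u^j-v^{j-1}|\le\delta\max_{i<j}|v^i|$ for all inputs.

**(b)** When it is run from the state assigned to any window $I$, and $v^1,\dots,v^{j-1}$ are admissible,

$$\|u^j-\Phi(v^{j-1})\|\le\delta\quad\text{if }t_j\notin I,\qquad \operatorname{dist}(u^j,U)\le\delta\quad\text{if $t_j$ is the first reading in }I.$$

These conditions are pathwise, so the inputs may depend on the clocks in any way.

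A type *attains level $\gamma$* if, for all $H,\nu,J$ and $\delta>0$, some source of this type is $\delta$-accurate with probability at least $1-\delta$, from initial states of energy at most $H/(J\gamma)$ each.

### B. A Bank of Oscillators

**Lemma 3.** *Type A attains level $1/9$.*

*Proof:* All costs are zero. Join a plain terminal to finitely many agents $n$, with weights $s/L_n$, masses $rC_n/s$ and rates $1/s$. The numbers $L_n,C_n>0$ are chosen below, and $s$ is small. The terminal starts at zero.

Let $y_n$ be $s/L_n$ times the message sent by $n$. The energy is $\sum_n(L_n|y_n|^2+rC_n|x_n|^2)$. When the rate of the terminal tends to infinity, Lemma 1 turns a tick of $n$ into

$$x_n^+=x_n+\frac s{C_n}\Big(\frac s{L_n}(2V-x_n)-y_n\Big),\qquad y_n^+=y_n+\frac s{L_n}(x_n^+-V),$$

where $V=(v+\sum y_n)/(1+\sum s/L_n)$ and $u=2V-v$.

These are affine jumps of size $O(s)$ at rate $1/s$, so the martingale part has variance $O(s)$. By Gronwall's lemma, as $s\to0$ the process converges in probability to the solution of

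$$C_n\dot x_n=-y_n,\qquad L_n\dot y_n=x_n-v-\sum_my_m,\qquad u=v+2\sum_my_m. \tag{9}$$

Given the reading times, the readings are linear in the initial state and the inputs, and their finitely many coefficients converge in probability. It thus suffices to treat (9), with arbitrarily small errors. Along (9),

$$\frac{d}{dt}\sum_n\big(L_n|y_n|^2+C_n|x_n|^2\big)=\tfrac12\big(|v|^2-|u|^2\big). \tag{10}$$

Let $\omega_q=\Omega+2\pi q/H$ for integers $|q|\le q_0$, with $\Omega>2\pi q_0/H$, and put

$$\Psi(z)=\prod_q\big((z+1/H)^2+\omega_q^2\big).$$

We use Foster's reactance theorem [16] in the following form. If a real polynomial of even degree has all its roots in the open left half-plane, then the ratio of its odd part to its even part can be written

$$Y(z)=\sum_n\frac{z/L_n}{z^2+1/(L_nC_n)},\qquad L_n,C_n>0 .$$

Take these numbers for $\Psi$. Then

$$\sum_nC_n=Y'(0)=\Psi'(0)/\Psi(0)\longrightarrow0\qquad\text{as }\Omega\to\infty .$$

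At each root $z$ of $\Psi$ we have $Y(z)=-1$. Hence (9) with $v=0$ has the solution

$$y_n=-\frac{e^{zt}}{L_nz+1/(C_nz)},\qquad x_n=-\frac{y_n}{C_nz},\qquad u=2e^{zt}.$$

For a window $I$, let $T_I$ be the Fourier partial sum of order $q_0$ of $e^{t/H}\mathbf 1_I(t)$ on $[0,H)$. By superposition, some initial state produces, for $v=0$, the output

$$u_I(t)=e^{-t/H}e^{i\Omega t}\,T_I(t).$$

By (10) and Bessel's inequality, its energy is at most

$$\frac r2\int_0^\infty|u_I|^2\le\frac{e^2}{1-e^{-2}}\,|I|<9|I|.$$

As $q_0\to\infty$, $|u_I|\to\mathbf 1_I$ in $L^2(0,H)$, independently of $\Omega$. Fix $q_0$ so that, with high probability, $|u_I(t_j)|$ is close to $\mathbf 1_I(t_j)$ for all readings and all windows.

Let $1+\varrho(t)$ be the response to $v\equiv1$ from the zero state. Applying (10) to the deviation from the equilibrium $x_n=1$, $y_n=0$ gives $\int_0^\infty|\varrho|^2\le2\sum C_n$. By linearity,

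$$u^j=u_I(t_j)+v^{j-1}+\sum_{i<j}(v^i-v^{i-1})\,\varrho(t_j-t_i).$$

Moreover $\mathbb E\sum_{i<j}|\varrho(t_j-t_i)|\le\nu^2H\int_0^H|\varrho|$, where the sum is over all pairs. This tends to zero as $\Omega\to\infty$.

We obtain (a), and the first part of (b) since $\Phi=\mathrm{Id}$. Before the window, admissible inputs equal $(v^{i-1}-u^i)/2$ and are therefore small. This gives the second part of (b). ∎

### C. An Amplifying Agent

**Lemma 4.** *If either type attains level $\gamma$, then type B attains level $\beta\gamma$.*

*Proof:* Fix $H,\nu,J,\delta$.

**Step 1: Construction.** Cut each window into $J'$ equal subwindows. Take an old source of level $\gamma$ for these $JJ'$ subwindows, a reader rate $\nu'$, and an accuracy $\delta'$. The parameters $\nu',J',\delta'$ are fixed in Steps 3 and 4. The symbols $F,Q,K,\Phi,U$ refer to the old source.

Run the old network on $\mathcal X^{J'}\times\mathbb R$. Each agent applies its old cost to each of the $J'$ factors, called *channels*, and zero cost to the last coordinate, indexed by $0$. The channels and the last coordinate are thus copies of the old dynamics sharing the same clocks. For a window $I$, channel $l$ starts from the state assigned to the $l$-th subwindow of $I$. The last coordinate starts at zero.

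Attach a new terminal to the outer edge. It starts at zero and has rate $\nu'$, mass $1/(1-\theta)$, and a new outer edge of weight $\theta/(1-\theta)$. Its estimate is $x=(\xi_1,\dots,\xi_{J'},\eta)$, and its cost is

$$h(x)=\begin{cases}\mu\sum_l\|\xi_l\|&\text{if every }\xi_l\in Q\text{ and }\sum_l\|\xi_l\|\le c\eta+\theta,\\+\infty&\text{otherwise.}\end{cases}$$

It sends $w$ to the old terminal and receives $\phi$. It sends $u$ outside and receives $v$. We allow $\|v\|\le4A$, since states will be divided by $A$ at the end. A tick performs

$$z=(1-r)x+r'\phi+r\theta v,\quad x^+=\operatorname{prox}_h(z),\quad w^+=x^++\frac{w-\phi}2,\quad u^+=x^++\frac{u-v}2. \tag{11}$$

By the optimality conditions, $x^+$ is the feasible point characterized by

$$\xi_l^+=\Big(1-\frac{\mu+\chi}{\|\Pi_Qz_l\|}\Big)_+\Pi_Qz_l,\qquad \eta^+=z_0+c\chi, \tag{12}$$

where $\chi\ge0$, and $\chi=0$ unless $\sum_l\|\xi_l^+\|=c\eta^++\theta$. Here $\xi_l^+=0$ if $\Pi_Qz_l=0$. By (8), $\|r\theta v\|\le\mu/2$.

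**Step 2: The ideal recursion.** Suppose that no two ticks of the new terminal share a subwindow, and that the old source replies exactly. This means that $\phi_0=w_0$ and $\phi_l=\Phi(w_l)$, except at a tick in subwindow $l$, where $\phi_l$ is a pulse. Then $w_0=\eta$ at all times, so

$$z_0=(1-r\theta)\eta+r\theta v_0 .$$

All constants and convergence rates in this step depend only on $r$ and the fixed number $\theta$.

*(i) Each channel returns to rest.* Until its pulse $e+e'$, channel $l$ has $\xi_l=w_l=0$. Just after the pulse, $\|\xi_l\|\le2$ and $w_l=\xi_l-(e+e')/2$. The component of $w_l$ orthogonal to $F$ then stays equal to $-e'/2$ and does not affect $\xi_l$. We therefore follow only the components in $F$.

If $w_l\notin K$, the old type is B and $w_l<-\sigma$. Then

$$\phi_l\le|w_l|,\qquad \xi_l^+\le r'|w_l|,\qquad w_l^+=\xi_l^++w_l+\sigma .$$

Since $w_l\ge-1/2$ after the pulse, this case lasts at most $1/(2\sigma)$ ticks. Each of them leaves $\xi_l^+\le1$ and $w_l^+\le1$.

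Once $w_l\in K$, we have $\phi_l=w_l$ and $w_l^+=\xi_l^+\in K$. The first such tick gives $\|\xi_l^+\|\le3$. Indeed, if it directly follows the pulse, then $z_l=(1-r\theta)\xi_l-r'e/2+r\theta v_l$, and otherwise $z_l\le r'+\mu/2$. At later ticks $z_l=(1-r\theta)\xi_l+r\theta v_l$, so $\|\xi_l^+\|\le(\|\xi_l\|-\mu/2)_+$.

Thus $\|\xi_l\|\le3$ always, and the full vector $w_l$ has norm at most $7/2$. There is also a constant $N_1$ such that $\xi_l=0$ from the $N_1$-th tick after the pulse onward.

*(ii) Boundedness.* There is at most one pulse per tick, so $\sum_l\|\xi_l\|\le3N_1$. At each tick, either $c\eta^++\theta=\sum_l\|\xi_l^+\|$, or $\eta^+=z_0$ is a convex combination of $\eta$ and $v_0$. Hence $\|x\|$ and $\|u\|$ are bounded by a constant $B$.

*(iii) After the window.* From the $N_1$-th tick after $I$, we have $\xi=0$ and

$$\eta^+=\max\{-\theta/c,\ (1-r\theta)\eta+r\theta v_0\}.$$

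While $v$ is constant, this is a contraction. Therefore $u$ converges geometrically to $2\Pi_{K'}v-v$, where $K'=\{0\}\times[-\theta/c,\infty)$.

*(iv) Inside the window, while $v$ has always been zero.* We claim that at each tick only the channel receiving a pulse has a nonzero estimate, equal to $s^+e$ with $s^+=c\eta^++\theta$, and that

$$\eta^+-\frac A2=\frac{1-r\theta}{1+c^2}\Big(\eta-\frac A2\Big). \tag{13}$$

We verify (12) by induction, with $\chi=r'-\mu-s^+$. Since $\eta$ starts at zero, (13) and (8) give $s^+\in[\theta,1/2]$. Hence $\chi>0$ and

$$\mu+\chi\ge r'-\tfrac12\ge r'/2 .$$

The pulsing channel has $\Pi_Qz_l=r'e$, so its equation holds. By (8), the equation for $\eta^+$ is exactly (13). Channels not yet pulsed have $z_l=0$. It remains to check that previously pulsed channels satisfy $\|\Pi_Qz_l\|\le r'/2$.

Just after its pulse, a channel has $\xi_l=se$ and $w_l=(s-\frac12)e$ with $s\le\frac12$. If $w_l\in K$, then

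$$z_l=-\big((r-1)s+r'(\tfrac12-s)\big)e,$$

which has norm at most $r'/2$, and $w_l^+=0$. If $w_l\notin K$, then $z_l\le r'|w_l|\le r'/2$, and $w_l^+=w_l+\sigma\in[-\frac12,0]$. At later ticks $\xi_l=0$ and $\|z_l\|\le r'\|w_l\|\le r'/2$. This proves the claim.

Now $u^+=x^++u/2$. Thus $u_0\to A$ geometrically, while the other components of $u$ have total norm at most $1\le A$.

*(v) Zero costs on $\mathbb R$.* Here $x^+=(1-r\theta)x+r\theta v$. If $|v|\le1$ at all times, the state is bounded, and $u\to v$ geometrically while $v$ is constant.

**Step 3: Choice of the clocks.** Choose $N_0$ so that $N_0$ ticks bring the errors in (iii)–(v) below $\delta/2$. Then choose $\nu'$, $N_2$ and $J'$, in this order, so that each of the following holds with probability at least $1-\delta/4$.

- The new terminal ticks at least $N_0$ times between any two consecutive points of the set formed by the readings and the window endpoints.
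- It ticks at most $N_2$ times in $[0,H)$.
- No two of its ticks share a subwindow.

We also require $\delta'\le\min(\delta/4,\mu/8)$. With probability at least $1-\delta$, these three events hold and the old source is $\delta'$-accurate. Fix such an outcome.

**Step 4: Comparison with the ideal recursion.** Run the ideal recursion with the same ticks and the same inputs $v$ as the actual one. For each pulse, use the point of $U$ nearest to the actual reply. Let $D_k$ be the distance between the two states $(x,w,u)$ after $k$ ticks.

As long as the distances stay below $\mu/8$, the actual messages $w_l$ are admissible for their channels. First, their norm is at most $7/2+\mu/8<4$. Second, before subwindow $l$, induction gives

$$\|z_l\|\le r'(\mu/8+\delta')+\mu/2\le\mu,$$

so that $\xi_l^+=0$ and $w_l^+=(w_l-\phi_l)/2$.

We may therefore apply (b) to each channel and (a) to the last coordinate. Since $\Phi$ and $\operatorname{prox}_h$ are nonexpansive, (11) yields

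$$D_{k+1}\le C_1\big(D_k+\delta'(\sqrt{J'}+B+1)\big),\qquad D_0=0,$$

with an absolute constant $C_1$. Nothing here depends on the dimension or the size of the old source. We can thus choose $\delta'$ so that $D_k\le\min(\mu/8,\delta/2)$ for all $k\le N_2$.

Before $I$, every actual $\xi_l$ is zero. By induction on the ticks and readings, $\eta$, $u$ and the admissible inputs $v$ are then exactly zero as well. This settles the readings before $I$, and shows that (iv) applies up to the first reading in $I$. Part (iii) covers the readings after $I$. For (a), normalize the inputs by linearity and make the same comparison with (v).

**Step 5: Normalization.** Multiply all weights and masses by $(1-\theta)/\theta$, and divide the states by $A$. The outer edge now has weight $1$, and $K'$ becomes $\{0\}\times[-\sigma,\infty)$. We have obtained a source of type B whose distinguished line is the last coordinate.

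Before normalization, the $J'$ channels had total energy at most $H/(J\gamma)$. The normalization multiplies it by $(1-\theta)/(\theta A^2)=1/\beta$. ∎

## VI. The Lower Bound

**Theorem 2.** *Let $\rho<\tau<2\rho$, $C>0$ and $\varepsilon\in(0,1)$. There exist:*

- *a finite connected graph and a Euclidean space;*
- *costs $f_n=0$ and real-valued Lipschitz convex $g_n$, whose sum has a unique minimizer $x^\star$;*
- *an i.i.d. activation law selecting exactly one agent per iteration;*
- *a fixed point $\zeta^\star$, an initial state with $0<\mathcal D<\infty$, and an integer $k$,*

*such that, with probability at least $1-\varepsilon$, DAPD satisfies both*

$$\max_{j\le k}\|x^j-x^\star\|_p^2\ge C\mathcal D\qquad\text{and}\qquad\operatorname{Gap}(\bar x^k)\ge\frac{C\mathcal D}{\tau k}.$$

*Proof:* Choose $H$ with $e^{-H}\le\varepsilon/8$. By Lemma 3 and repeated use of Lemma 4, type B attains a level $\gamma\ge768\,CH/\varepsilon$. Take such a source with $J=1$, $\nu=1$ and $\delta=\varepsilon/8$.

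Close its outer edge with a last agent $*$ of mass $1$ and rate $1$, starting at zero. Its cost is $h_*(x)=\|x\|/4$ on the ray $Q$, and $+\infty$ elsewhere.

With probability at least $1-3\varepsilon/8$, three things happen: the source is accurate, agent $*$ ticks before $H$, and its second tick comes at least $\varepsilon/8$ after its first. The first tick then gives

$$\|x_*\|\ge r(1-\delta)-\tfrac14>\tfrac58 .$$

Apply Lemma 2 with horizon $H+1$, and go far enough along its sequence that $d_*\ge Z/2$. For a sufficiently large deterministic $k$, the following holds with probability at least $1-\varepsilon$:

$$\|x_*^j\|\ge\tfrac12\quad\text{for at least }\bar\nu\varepsilon/16\text{ indices }j<k .$$

Zero is a fixed point, and we take it as $\zeta^\star$. Agents with nonzero cost start at $x_n=0$, so $\mathcal D\le3Z\bar\nu H/\gamma$. Since $p_*=1/\bar\nu$, the event above gives

$$\max_{j\le k}\|x^j\|_p^2\ge Z\bar\nu/8\ge C\mathcal D .$$

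All the $x_*^j$ lie on $Q$, where $h_*$ is linear. Hence

$$\tau k\operatorname{Gap}(\bar x^k)\ge d_*\sum_{j<k}h_*(x_*^j)\ge\frac{Z\bar\nu\varepsilon}{256}\ge C\mathcal D .$$

It remains to make the costs finite. Replace $g_n$ by $g_n^\Gamma(x)=\inf_y\{g_n(y)+\Gamma\|x-y\|\}$. If $s\in\partial g_n(x)$ and $\|s\|\le\Gamma$, then $g_n^\Gamma(x)=g_n(x)$ and $s\in\partial g_n^\Gamma(x)$.

There are finitely many activation sequences of length $k$, and they involve finitely many subgradients. For large $\Gamma$, all these trajectories are therefore unchanged, as are the values of $g_*$ on $Q$. The new costs are Lipschitz, convex and nonnegative, and vanish at zero. Finally, $g_*^\Gamma$ vanishes only at zero, so the minimizer is unique. ∎

These instances satisfy Assumptions 1–3 of [1] for every $L$. Any condition $\tau^{-1}-a\rho^{-1}>L/2$ with $a<1$ admits parameters with $\rho<\tau<2\rho$. No such condition can therefore yield either bound in (4) with a constant depending only on $\tau$, $\rho$ and $L$.

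## VII. Conclusion

Without smooth terms, $\tau/\rho=1$ is the exact threshold for the stability and ergodic bounds (4) to hold uniformly over networks and activation laws. The synchronous threshold is $4/3$. Each given law still leaves some room above $1$, with a constant that depends on the law.

Our examples use widely separated activation rates, and both the network and the dimension grow with the amplification factor. They do not decide whether DAPD converges almost surely on every fixed instance for $\kappa^2/(\kappa^2-1)\le\tau/\rho<4/3$. That question remains open.
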